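\documentclass{llncs}

\usepackage{amsmath,amssymb,stmaryrd}

\def\timp{\mathbin{\tilde{\Rightarrow}}}
\def\tand{\mathbin{\tilde{\wedge}}}
\def\tor{\mathbin{\tilde{\vee}}}
\def\tcirc{\mathbin{\tilde{\circ}}}
\def\ttop{\tilde{\top}}
\def\tbot{\tilde{\bot}}
\def\tfa{\tilde{\forall}}
\def\tex{\tilde{\exists}}
\def\fa{\forall}
\def\ex{\exists}
\def\lra{\longrightarrow}
\def\calB{{\cal B}}
\def\calC{{\cal C}}
\def\calR{{\cal R}}
\def\nat{\mathbb{N}}
\def\fst{\mathit{fst}}
\def\snd{\mathit{snd}}
\def\inl{\mathit{inl}}
\def\inr{\mathit{inr}}
\def\caseof{\mathit{case}}
\def\abort{\mathit{abort}}
\def\unf{\mathit{unfold}}
\def\nxt{\mathit{next}}
\def\den#1{\llbracket #1 \rrbracket}

\begin{document}
\title{The number of truth values needed for proof normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A theory in deduction modulo that has a model in every full, ordered and
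complete truth values algebra is strongly normalizing. For countable
languages, the algebras with at most $2^{\aleph_0}$ elements are enough.
We prove that this bound is optimal: a confluent and terminating system
of nine rules has a model in each such algebra with fewer than
$2^{\aleph_0}$ elements, and has a proof that reduces to itself. For
confluent systems without quantifiers, the finite algebras characterize
strong normalization. For confluent propositional systems with $n$
binary connectives, those with at most $2^n$ elements do, and this
number cannot be lowered when $n \geq 18$.
\end{abstract}

\section{Introduction}

In deduction modulo \cite{DHK}, a theory is presented by rewrite rules
on terms and formulae, and its proofs may or may not normalize.
Building on the method of Tait \cite{Tait} and Girard \cite{Girard},
Dowek and Werner \cite{DowekWerner} showed that they strongly normalize
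as soon as the rules can be interpreted in reducibility candidates.
Dowek \cite{Dowek} then removed the candidates from the statement. He
introduced {\em truth values algebras}, called a theory
{\em super-consistent} when it can be interpreted in each of those that
are full, ordered and complete, and derived strong normalization from
super-consistency. From now on, the word {\em algebra}, used alone,
means a full, ordered and complete truth values algebra.

The hypothesis of this theorem ranges over a proper class. Its proof
uses one algebra, that of the candidates, whose cardinality is at most
$2^{\aleph_0}$ when the language is countable. And the example of a non
normalizing theory given in \cite{Dowek}, the rule
$P \lra (P \Rightarrow Q)$, already fails to have a model in an algebra
with three elements. This leads to ask how large the algebras in the
hypothesis have to be. The question also bears on the suggestion, made
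at the end of \cite{Dowek}, to shrink the class of algebras until the
condition becomes necessary. As there are only countably many formulae
and proofs, one could expect the countable algebras to be enough. One
could even expect a finite algebra to detect any proof that reduces to
itself, such a cycle being a finite object.

Our main result is that both expectations are wrong. We construct a
confluent and terminating system of nine rules that has a proof
reducing to itself, and a model in every algebra with fewer than
$2^{\aleph_0}$ elements. Thus a class of algebras that guarantees strong
normalization must contain one that is as large as the algebra of
candidates. The proof does not use the continuum hypothesis.

We also solve the problem for confluent rules without quantifiers. Such
a system, terminating or not, has strongly normalizing proofs if and
only if it has a model in every finite algebra. If it is moreover
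propositional and contains $n$ binary connectives, the algebras with at
most $2^n$ elements are enough. This bound is exact: for each
$n \geq 18$ there is a single rule with $n$ implications that is not
strongly normalizing and has a model in every algebra with fewer than
$2^n$ elements. We prove this with an entropy inequality.

We know of no earlier lower bound of either kind, but several
ingredients come from earlier work. Dowek and Werner \cite{DowekWerner}
gave a confluent and terminating system with a non normalizing proof,
and we borrow their idea of hiding a self-reference behind a quantifier
and a guard. They also proved strong normalization for quantifier free
systems that are confluent and terminating, and these are shown to be
super-consistent in \cite{Dowek}. Cousineau \cite{Cousineau} obtained a
necessary and sufficient condition for minimal deduction modulo, by
modifying the candidates. Our treatment of quantifier free systems goes
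through the positivity condition found by Mendler \cite{Mendler} for
recursive type equations (see David and Nour \cite{DavidNour} for
conjunction and disjunction). What has to be added is the case where
rules have infinitely many instances, over which proofs may quantify.
The algebra giving the upper bound $2^n$ is an ordered version of a
groupoid that Braitt, Hobby and Silberger \cite{BHS} use to keep the
values of two terms apart, and Hobby \cite{Hobby} has shown that a
finite structure can do so for any two non unifiable terms. Our lower
bound applies to these groupoids as well. Entropy has been applied to
term equations by Riis \cite{Riis}, to estimate the largest possible
number of solutions. We use it to show that a solution always exists.

After recalling the definitions, we consider in turn quantifier free
theories, propositional theories and theories with quantifiers. The
main result, in Section \ref{sec:quant}, does not depend on Sections
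\ref{sec:qf} and \ref{sec:prop}.

\section{Algebras, models and proofs}

\subsection{Algebras and models}

Languages are countable and may be many-sorted. A {\em theory} is a
confluent system of rules that rewrite terms to terms and atomic
formulae to formulae. We write $\equiv$ for the congruence it generates.
Our theories have no axioms, as axioms play no role in normalization.

\begin{definition}[Algebra \cite{Dowek}]
An {\em algebra} is a complete lattice $\langle \calB, \sqsubseteq
\rangle$ with greatest element $\ttop$, equipped with an element
$\tbot$, binary operations $\timp$, $\tand$, $\tor$, functions $\tfa$,
$\tex$ from $\wp(\calB)$ to $\calB$, and an upward closed set
$\calB^{+}$ that is closed under the rules of intuitionistic logic. The
operation $\timp$ reverses the order in its first argument. In all other
arguments, the operations preserve it.
\end{definition}

The set $\calB^{+}$ only serves to interpret axioms. The choice
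$\calB^{+} = \calB$ is always allowed and we make it in the algebras we
build. We read the monotonicity of $\tfa$ and $\tex$ as monotonicity in
indexed families, which is the form that holds in $\{0,1\}$ and for
candidates. Our constructions do not depend on this reading: the
algebras we build have constant quantifiers, and the models we build use
no property of the quantifiers. We shall often use Tarski's theorem
\cite{Tarski}: a monotone function from a complete lattice to itself has
a fixed point.

\begin{definition}[Model]
A {\em $\calB$-valued structure} interprets sorts by non empty sets,
function symbols by functions, and predicate symbols by functions with
values in $\calB$. Connectives are interpreted by the corresponding
operations, and $\den{\fa x~A}_{\phi}$ is the result of applying $\tfa$
to the set of the values $\den{A}_{\phi + \langle x,d \rangle}$, and
likewise for $\ex$. The structure is a {\em model} of a theory if
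congruent expressions have equal denotations under every assignment.
\end{definition}

Since denotation commutes with substitution, it is enough to check this
for the two sides of each rule.

\subsection{Proofs}

We use the proof-terms of intuitionistic natural deduction modulo
\cite{DowekWerner}, where a proof of $A$ is also a proof of every
formula congruent to $A$. They are built from variables, a constant
proving $\top$, the elimination $\abort(\pi)$ of $\bot$, and the
constructions that appear in the reduction rules
$$\begin{array}{c}
(\lambda \alpha~\pi)~\pi' \rhd (\pi'/\alpha)\pi \qquad
(\lambda x~\pi)~t \rhd (t/x)\pi\\[2pt]
\fst \langle \pi_1,\pi_2 \rangle \rhd \pi_1 \qquad
\snd \langle \pi_1,\pi_2 \rangle \rhd \pi_2\\[2pt]
\caseof(\inl(\pi),\alpha \pi_1,\beta \pi_2) \rhd (\pi/\alpha)\pi_1 \qquad
\caseof(\inr(\pi),\alpha \pi_1,\beta \pi_2) \rhd (\pi/\beta)\pi_2\\[2pt]
\mathit{open}(\langle t,\pi \rangle, x \alpha \pi_1) \rhd
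(t/x,\pi/\alpha)\pi_1
\end{array}$$
These rules apply at any position. A theory is {\em strongly
normalizing} if no proof, in any context, has an infinite reduction
sequence. The word {\em terminating} is kept for the rewrite system.
In a context containing the hypothesis $\omega : \bot$, we write
$\bullet$ for $\abort(\omega)$, which proves every formula.

Variables and eliminations are {\em neutral}. A {\em candidate} is a set
of strongly normalizing proof-terms that is closed under reduction and
contains each neutral proof-term whose one-step reducts it contains.
The candidates $\ttop$ and $\tbot$ both consist of all the strongly
normalizing proof-terms. A strongly normalizing proof-term $\pi$ belongs
\begin{itemize}
\item to $a \timp b$ when $\pi \rhd^{*} \lambda \alpha~\pi_1$ and
$\pi' \in a$ imply $(\pi'/\alpha)\pi_1 \in b$,
\item to $a \tand b$ when $\pi \rhd^{*} \langle \pi_1,\pi_2 \rangle$
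implies $\pi_1 \in a$ and $\pi_2 \in b$,
\item to $a \tor b$ when $\pi \rhd^{*} \inl(\pi_1)$ implies $\pi_1 \in a$
and $\pi \rhd^{*} \inr(\pi_2)$ implies $\pi_2 \in b$.
\end{itemize}

\begin{proposition}[\cite{Dowek,DowekWerner}]\label{known}
With these operations, suitable quantifiers and inclusion as order, the
candidates form an algebra $\calC$. A theory that has a $\calC$-valued
model is strongly normalizing.
\end{proposition}

The set of proof-terms being countable, $\calC$ has at most
$2^{\aleph_0}$ elements.

\section{Quantifier free theories}\label{sec:qf}

In this section, we fix a theory whose rules contain no quantifier.
Proofs may still use quantifiers.

\subsection{Negative cycles}

Rewriting does not change the main symbol of a non atomic formula. Hence,
by confluence, two congruent non atomic formulae have the same main
symbol and congruent components. Moreover, a formula congruent to a
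quantifier free one is quantifier free. We write $[A]$ for the class of
$A$ and $\circ$ for any of $\Rightarrow$, $\wedge$, $\vee$.

\begin{definition}[Negative cycle]
The {\em graph} of the theory has the classes of quantifier free
formulae, closed or not, as vertices. A vertex $[A_0 \circ A_1]$ has an
edge labeled $0$ to $[A_0]$ and an edge labeled $1$ to $[A_1]$. An edge
is {\em negative} if $\circ$ is $\Rightarrow$ and its label is $0$. A
{\em negative cycle} is a closed path with an odd number of negative
edges.
\end{definition}

\begin{proposition}\label{bits}
If there is a negative cycle of length $n$, there is an algebra with
$2^n$ elements in which the theory has no model.
\end{proposition}

\begin{proof}
Let $v_k$, for $k \in \mathbb{Z}/n\mathbb{Z}$, be the successive
vertices. Let $d_k$ be the label of the edge taken from $v_k$ to
$v_{k+1}$, and let $\sigma_k$ be $1$ if this edge is negative and $0$
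otherwise. Order $\calB = \{0,1\}^{\mathbb{Z}/n\mathbb{Z}}$
componentwise and put
$$(a_0 \tcirc a_1)(k) = a_{d_k}(k+1) + \sigma_k \pmod 2$$
if $\circ$ is the connective of $v_k$, and $(a_0 \tcirc a_1)(k) = 0$
otherwise. Let $\tbot$ and all the values of $\tfa$ and $\tex$ be
$\ttop$. A bit is complemented exactly when it is read in the first
argument of $\timp$, so this is an algebra. In a model, under any
assignment, we would have $\den{v_k}(k) = \den{v_{k+1}}(k+1) + \sigma_k$
modulo $2$ for all $k$. The sum of these equations is $0 = 1$. \qed
\end{proof}

The next proposition adapts Mendler's counterexample \cite{Mendler}.

\begin{proposition}\label{loop}
If there is a negative cycle, the theory is not strongly normalizing.
\end{proposition}

\begin{proof}
We work in the context $\omega : \bot$ and write $\pi \leadsto \pi'$ if
$\pi$ reduces, in at least one step, to a proof-term that contains
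$\pi'$. Consider an edge from $[A]$ to $[A']$. Given proofs $p$ of $A'$
and $r$ of $A' \Rightarrow \bot$, we define proofs $p^{\circ}$ of $A$
and $r^{\circ}$ of $A \Rightarrow \bot$ by the table
$$\begin{array}{c@{\qquad}c@{\qquad}c}
A & p^{\circ} & r^{\circ}\\
\hline
A' \wedge C & \langle p,\bullet \rangle &
  \lambda \alpha~(r~\fst(\alpha))\\
A' \vee C & \inl(p) &
  \lambda \alpha~\caseof(\alpha, \beta~(r~\beta), \gamma~\omega)\\
C \Rightarrow A' & \lambda \alpha~p &
  \lambda \alpha~(r~(\alpha~\bullet))\\
A' \Rightarrow C & \lambda \alpha~\abort(r~\alpha) &
  \lambda \alpha~(\bullet~(\alpha~p))
\end{array}$$
and symmetrically for $C \wedge A'$ and $C \vee A'$. In each case
$(r^{\circ}~p^{\circ}) \leadsto (r~p)$. For a negative edge, $p^{\circ}$
is built from $r$ alone and $r^{\circ}$ from $p$ alone. For the other
edges, $p^{\circ}$ is built from $p$ alone and $r^{\circ}$ from $r$
alone.

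Going backwards around a negative cycle through $[A]$, we thus get, for
all proofs $p$ of $A$ and $r$ of $A \Rightarrow \bot$, proofs $F[r]$ of
$A$ and $H[p]$ of $A \Rightarrow \bot$ with $(H[p]~F[r]) \leadsto (r~p)$.
Take $r = \lambda \alpha~(H[\alpha]~\alpha)$ and $p = F[r]$. Then
$(r~p) \rhd (H[p]~F[r]) \leadsto (r~p)$, and $(r~p)$ has an infinite
reduction sequence. \qed
\end{proof}

\subsection{Models}

A function $\nu$ from vertices to an algebra is {\em correct} on a set
$K$ of vertices if $\nu[\top] = \ttop$, $\nu[\bot] = \tbot$, and
$\nu[A \circ B] = \nu[A] \tcirc \nu[B]$ whenever $[A \circ B] \in K$.

\begin{proposition}\label{partial}
If there is no negative cycle, then for every algebra $\calB$ and finite
set $K$, some function with values in $\calB$ is correct on $K$.
\end{proposition}

\begin{proof}
We may assume that all the vertices of $K$ have outgoing edges. Outside
$K$, let $\nu$ be $\ttop$, except that $\nu[\bot] = \tbot$. We treat the
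strongly connected components of the subgraph induced on $K$ one by one,
each after those it has edges to.

Let $C$ be a component and $v_0 \in C$. For $v \in C$, the number of
negative edges has the same parity on all the paths from $v_0$ to $v$ in
$C$, since they can be closed by a common return path. Call $v$ even or
odd accordingly. An edge inside $C$ changes the parity if and only if it
is negative. Order $\calB^{C}$ by $\sqsubseteq$ at even vertices and by
$\sqsupseteq$ at odd ones. The right-hand sides of the equations
required at the vertices of $C$ define a monotone function on this
complete lattice. We define $\nu$ on $C$ as one of its fixed points.
\qed
\end{proof}

\begin{proposition}\label{finite}
If there is no negative cycle, the theory has a model in every finite
algebra $\calB$.
\end{proposition}

\begin{proof}
The space of functions from vertices to $\calB$ is compact and
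correctness on $K$ is a closed condition. By Proposition \ref{partial},
some $\nu$ is correct everywhere. Take the classes of terms, closed or
not, as domain, interpret function symbols by themselves, and put
$\hat{P}([t_1],\dots,[t_n]) = \nu[P(t_1,\dots,t_n)]$. For quantifier
free $A$ we get $\den{A}_{\phi} = \nu[\phi A]$ by induction, so the rules
hold. \qed
\end{proof}

\subsection{Normalization}

This compactness argument is not available for $\calC$, so we cannot
apply Proposition \ref{known}. Instead, we carry out the reducibility
argument of \cite{DowekWerner} in an ultrapower.

\begin{proposition}\label{sn}
If there is no negative cycle, the theory is strongly normalizing.
\end{proposition}

\begin{proof}
Enumerate the vertices, and let $\nu_N$ be a function with values in
$\calC$ that is correct on the first $N$ of them. Fix a non principal
ultrafilter on $\nat$, to which ``almost all'' refers. We consider
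sequences $\pi = (\pi_N)$ of proof-terms, and also sequences of terms
and of variables. Constructions and substitutions act componentwise. A
sequence is said to be strongly normalizing, to be neutral, to have a
given form or to reduce to another one, if this holds for almost all
$N$. The number of reduction steps may depend on $N$.

We define a set $|A|$ of sequences by induction on the number of
connectives and quantifiers in $A$. If $A$ is quantifier free,
$\pi \in |A|$ means that $\pi_N \in \nu_N[A]$ for almost all $N$.
Otherwise, it means that $\pi$ is strongly normalizing and
\begin{itemize}
\item if $A = B \circ C$, that $\pi$ satisfies the clause defining
$|B| \tcirc |C|$ for candidates, read for sequences,
\item if $A = \fa x~B$, that $\pi \rhd^{*} \lambda x~\pi_1$ implies
$(u/x)\pi_1 \in |(t/x)B|$ for every sequence of terms $u$ and every term
$t$,
\item if $A = \ex x~B$, that $\pi \rhd^{*} \langle u,\pi_1 \rangle$
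implies $\pi_1 \in |(t/x)B|$ for some term $t$.
\end{itemize}
These sets have three properties.

(a) {\em The first clause also describes $|B \circ C|$ when $B \circ C$
is quantifier free.} Indeed $\nu_N[B \circ C] = \nu_N[B] \tcirc \nu_N[C]$
for almost all $N$. If the clause holds for almost all components, it
holds for the sequence. If not, it fails for almost all components, and
choosing a counterexample in each gives one for the sequence.

(b) {\em If $A \equiv B$ then $|A| = |B|$.} This holds by definition for
quantifier free formulae. Otherwise both formulae contain a quantifier,
so they have the same main symbol and congruent components, and we
conclude by induction.

(c) {\em The set $|A|$ consists of strongly normalizing sequences, is
closed under reduction, and contains each strongly normalizing sequence
whose non neutral reducts, in zero or more steps, are all in $|A|$.} If
$A$ has a quantifier, this is read off the clauses. A candidate has
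these three properties, the last by induction on the length of the
longest reduction sequence, and they pass to quantifier free $A$ as in
(a). In particular $|A|$ contains the sequences of variables.

Now let $\pi$ be a proof of $A$ in a context $\Gamma$. Let $\phi$
substitute terms for term variables. Let $\theta$ substitute sequences
of terms for term variables, and an element of $|\phi B|$ for each
variable $\alpha : B$ of $\Gamma$. We show that $\theta \pi \in |\phi A|$
by induction on the derivation. By (b) the uses of the congruence can be
ignored, and by (a) the clauses apply to all formulae. The axiom rule
is immediate.

Consider an introduction, for instance $\lambda \alpha~\pi_1$ proving
$B \Rightarrow C$. Extending $\theta$ with a sequence of fresh variables
for $\alpha$, we see that $\theta \pi_1$, hence $\theta \pi$, is
strongly normalizing. A reduct of $\theta \pi$ is $\lambda \alpha~\pi_2$
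with $\theta \pi_1 \rhd^{*} \pi_2$. For $\pi' \in |\phi B|$, the sequence
$(\pi'/\alpha)\theta \pi_1$ is in $|\phi C|$ by induction hypothesis,
and so is its reduct $(\pi'/\alpha)\pi_2$. For the introduction of
$\fa$, we extend $\theta$ with $u/x$ and $\phi$ with $t/x$ in the same
way. The other introductions only need the induction hypothesis and
closure under reduction.

Consider an elimination. The immediate subterms of $\theta \pi$ are
strongly normalizing by induction hypothesis. Call {\em root reduct} a
sequence obtained by reducing these subterms and then contracting a
redex at the root. Every root reduct is in $|\phi A|$. For
$\Rightarrow$, $\wedge$ and $\fa$, this follows from the clause for the
major premise and closure under reduction. For $\vee$ and $\ex$, that
clause provides extensions of $\theta$ and $\phi$ to which the induction
hypothesis on the branch applies, and the root reduct is a reduct of the
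resulting sequence. For $\bot$ there is no root reduct. If $\theta \pi$
were not strongly normalizing, we could choose an infinite reduction
sequence in almost all components. Each has a first step at the root,
and the results of these steps would form a root reduct that is not
strongly normalizing. In the same way, a non neutral reduct of
$\theta \pi$ is a reduct of a root reduct. So $\theta \pi \in |\phi A|$
by (c).

Taking the identity for $\theta$ and $\phi$, the constant sequence $\pi$
is strongly normalizing, that is, the proof $\pi$ is. \qed
\end{proof}

Propositions \ref{bits}, \ref{loop}, \ref{finite} and \ref{sn} together
give the following.

\begin{theorem}\label{thqf}
For a confluent rewrite system without quantifiers, the following are
equivalent: it is strongly normalizing, it has no negative cycle, it has
a model in every finite algebra.
\end{theorem}

\begin{example}
The word ``finite'' cannot be omitted. Consider the rule
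$$P(x) \lra (P(f(x)) \Rightarrow P(f(x)))$$
In a finite algebra, the function $a \mapsto a \timp a$ permutes a non
empty subset. We get a model by taking this subset as domain, the
inverse permutation for $\hat{f}$, and $\hat{P}(a) = a$. So the theory
is strongly normalizing.

Now let $\calB$ be the antichain $\nat$ with a least element $\tbot$ and
a greatest element $\ttop$ added. Let $a \timp b$ be $\ttop$ if
$a \sqsubset b$ and $\tbot$ if $a \not\sqsubseteq b$. Let
$n \timp n = n+1$ and $\tbot \timp \tbot = \ttop \timp \ttop = 0$, and
let the other operations be constant. This is an algebra. In a model,
the values of the formulae $P(f^k(x))$ would be a strictly decreasing
sequence of natural numbers. So the theory is not super-consistent.
\end{example}

\section{Propositional theories}\label{sec:prop}

\subsection{Upper bound}

A theory is {\em propositional} if it is finite and its rules contain
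neither terms nor quantifiers. Its {\em size} is the number of
occurrences of binary connectives in its rules.

\begin{proposition}\label{short}
If a propositional theory of size $n$ has a negative cycle, it has one
of length at most $n$.
\end{proposition}

\begin{proof}
Let $W$ be the set of classes of atomic formulae and of subformulae of
right-hand sides. If an atomic formula is congruent to some $A \circ B$,
it reduces to a formula with main symbol $\circ$, and the first non
atomic formula in this reduction is a right-hand side. Thus each vertex
of $W$ with outgoing edges contains a subformula $A \circ B$ of a
right-hand side. Hence no edge leaves $W$, and at most $n$ vertices of
$W$ have outgoing edges. By induction on $A$, every infinite path from
$[A]$ enters $W$, so all cycles lie in $W$. A shortest negative cycle
repeats no vertex, as it would otherwise split into two cycles, one of
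them negative. \qed
\end{proof}

\subsection{Lower bound}

\begin{definition}
For a word $u$ on $\{0,1\}$, the formula $C_u$ is defined by
$$C_{\varepsilon} = P \qquad C_{0u} = (C_u \Rightarrow Q_{|u|}) \qquad
C_{1u} = (Q_{|u|} \Rightarrow C_u)$$
where $P, Q_0, Q_1, \dots$ are distinct proposition symbols. The theory
$\calR_w$ has the single rule $P \lra C_w$.
\end{definition}

This theory is orthogonal, hence confluent, and has size $|w|$. If $w$
contains an odd number of zeros, it has a negative cycle.

Let $\calB$ be a finite non empty set with an arbitrary binary operation
$\timp$. We write $a \to_u c$ if $C_u$ takes the value $c$ when $P$ has
the value $a$, for some values of the $Q_j$. Since the $Q_j$ are
distinct, $a \to_{uv} c$ holds if and only if $a \to_v b \to_u c$ for
some $b$. When $\calB$ is an algebra, $\calR_w$ has a model in it if and
only if $a \to_w a$ for some $a$.

We first show that, when $\calB$ is small, few of the relations $\to_u$
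can be sparse.

\begin{proposition}\label{entropy}
There is a probability distribution $\mu$ on $\calB$ such that the
numbers $p_u = \sum_{a \to_u c} \mu(a)\mu(c)$ satisfy, for every $d$,
$$\prod_{|u| = d} p_u \geq \frac{1}{|\calB|}$$
\end{proposition}

\begin{proof}
Map a distribution $\mu$ to that of $X \timp X'$, where $X$ and $X'$ are
independent with distribution $\mu$. This is a continuous function from
a simplex to itself. By Brouwer's theorem it has a fixed point $\mu$.

Let $X = (X_u)_{|u| = d}$ be independent variables with distribution
$\mu$. For shorter words put $X_u = X_{u0} \timp X_{u1}$, and let
$Y = X_{\varepsilon}$. Then $Y$ has distribution $\mu$, and
$X_u \to_u Y$ always holds.

We write $H$ for entropy and $I$ for mutual information
\cite{CoverThomas}. Let $q_u$ be the distribution of $(X_u,Y)$. By
concavity of the logarithm, summing over the support of $q_u$,
$$- I(X_u;Y) = \sum q_u(a,c) \log \frac{\mu(a)\mu(c)}{q_u(a,c)}
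\leq \log \sum \mu(a)\mu(c) \leq \log p_u$$
As the $X_u$ with $|u| = d$ are independent and conditional entropy is
subadditive,
$$\sum_{|u| = d} I(X_u;Y) = H(X) - \sum_{|u| = d} H(X_u \mid Y)
\leq H(X) - H(X \mid Y) \leq H(Y) \leq \log |\calB|$$
Hence $\sum_{|u| = d} \log p_u \geq - \log |\calB|$. \qed
\end{proof}

\begin{definition}[Separated word]
A word of length $n$ is {\em separated} if its $n$ rotations have
pairwise distinct prefixes of length $\lfloor n/2 \rfloor$.
\end{definition}

\begin{proposition}\label{lower}
If $w$ is a separated word of length $n$ and $|\calB| < 2^n$, then
$a \to_w a$ for some $a$.
\end{proposition}

\begin{proof}
Assume that $\to_w$ is irreflexive. Then so is $\to_{w'}$ for each
rotation $w'$ of $w$, because $a \to_v b \to_u a$ gives both
$a \to_{uv} a$ and $b \to_{vu} b$.

Write the $k$-th rotation as $u_k v_k$ with $|u_k| = \lfloor n/2
\rfloor$. The relation $\to_{u_k}$ is disjoint from the converse of
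$\to_{v_k}$. So $p_{u_k} + p_{v_k} \leq 1$, and
$p_{u_k} p_{v_k} \leq 1/4$. The $n$ words $u_k$ are distinct. So are the
$v_k$, which are the prefixes of length $\lceil n/2 \rceil$ of the
rotations, in another order. As all the $p_u$ are at most $1$, two
applications of Proposition \ref{entropy} give
$$\frac{1}{|\calB|^2} \leq \prod_k p_{u_k} \prod_k p_{v_k} \leq
\frac{1}{4^n}$$
Thus $|\calB| \geq 2^n$. \qed
\end{proof}

\begin{example}
The word $0^m 1^m$ is separated. For $m = 3$ we get the rule
$$P \lra (((Q_2 \Rightarrow Q_1 \Rightarrow Q_0 \Rightarrow P)
\Rightarrow Q_3) \Rightarrow Q_4) \Rightarrow Q_5$$
It is not strongly normalizing, and the smallest algebra in which it has
no model has exactly $64$ elements.
\end{example}

\begin{proposition}\label{words}
The proportion of words of length $n$ that are not separated is at most
$\binom{n}{2} 2^{-\lfloor n/2 \rfloor}$.
\end{proposition}

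\begin{proof}
Let $d = \lfloor n/2 \rfloor$. Two rotations $k \neq l$ have the same
prefix when $w_r = w_{r+l-k}$ for $d$ given consecutive residues $r$
modulo $n$. An orbit of $r \mapsto r+l-k$ is a coset of a non zero
subgroup, so its gaps are at most $n/2$, and it is not contained in
these $d$ residues. Hence the $d$ equations form a forest, and they hold
for a proportion $2^{-d}$ of the words. \qed
\end{proof}

\begin{theorem}\label{thprop}
A confluent propositional system of size $n$ is strongly normalizing if
and only if it has a model in every algebra with at most $2^n$ elements.

If $n \geq 18$, or if $n$ is twice an odd number, there is a theory with
one propositional rule, of size $n$, that is not strongly normalizing
and has a model in every algebra with fewer than $2^n$ elements.
\end{theorem}

\begin{proof}
The first part follows from Theorem \ref{thqf} and Propositions
\ref{short} and \ref{bits}. For the second, by Propositions \ref{loop}
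and \ref{lower}, we need a separated word of length $n$ with an odd
number of zeros. If $n = 2m$ with $m$ odd, take $0^m 1^m$. If
$n \geq 18$, the bound of Proposition \ref{words} is less than $1/2$,
while half of the words have an odd number of zeros. \qed
\end{proof}

\noindent {\em Remark.} The bound of Proposition \ref{words} tends to
$0$. So $2^n$ is the exact number of truth values needed for almost all
the theories $\calR_w$ with $|w| = n$ and an odd number of zeros.

\section{Theories with quantifiers}\label{sec:quant}

\subsection{The theory $\calR$}

\begin{definition}[The theory $\calR$]
There are three sorts: {\em stages}, with variables $y$, $z$,
{\em slots}, with variable $x$, and {\em indices}, with variables $i$,
$j$. Stages have a constant $0$ and a binary operation $\cdot$, slots
have a constant $h$ and a unary operation $s$, and indices have a
constant $o$. The predicate symbol $D$ takes a stage. The predicate
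symbols $U$, $V$, $S$ and $T$ take a stage, a slot and an index. With
the abbreviations
\begin{eqnarray*}
G(y) &=& \fa x~((\fa i~U(y,x,i)) \Rightarrow (\fa i~V(y,x,i)))\\
E(y) &=& \fa z~(G(y \cdot z) \Rightarrow D(y \cdot z) \Rightarrow \bot)
\end{eqnarray*}
the rules are
\begin{eqnarray}
0 \cdot 0 &\lra& 0 \label{r1}\\
D(y \cdot 0) &\lra& D(y) \label{r2}\\
U(y,h,i) &\lra& D(y) \wedge S(y,h,i) \label{r3}\\
V(y,h,o) &\lra& E(y) \wedge T(y,h,o) \label{r4}\\
U(y,s(x),i) &\lra& S(y,s(x),i) \wedge U(y \cdot 0,x,i) \label{r5}\\
V(y,s(x),i) &\lra& T(y,s(x),i) \wedge V(y \cdot 0,x,i) \label{r6}\\
D(0) &\lra& E(0) \label{r7}\\
V(0,x,i) &\lra& U(0,x,i) \label{r8}\\
T(0,x,i) &\lra& S(0,x,i) \label{r9}
\end{eqnarray}
\end{definition}

By rule (\ref{r7}), $D(0)$ denies $D$ at all the stages $0 \cdot z$ that
pass the guard $G$, and $0$ is one of them. Under the hypothesis
$\omega$, a proof of $G(y)$ yields a proof of $D(y) \Rightarrow E(y)$ at
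the slot $h$, and a proof of $G(y \cdot 0)$ at the other slots. So the
guard holds infinitely many implications, the $m$-th of which lies under
a quantifier and $m+1$ conjunctions. We shall see that a proof can
extract them one after the other without growing, and that a small
algebra cannot keep track of all of them.

\begin{proposition}\label{conv}
The system $\calR$ is terminating and confluent.
\end{proposition}

\begin{proof}
A formula terminates if its atomic subformulae do. Rule (\ref{r1})
shortens terms. So an atomic formula terminates if this is the case of
all the atomic formulae produced from it by some steps of (\ref{r1})
followed by one step of another rule. This applies successively to
\begin{itemize}
\item the formulae with head $S$, then those with head $T$,
\item the atomic subformulae $U(t \cdot z,x,i)$, $V(t \cdot z,x,i)$ and
$D(t \cdot z)$ of a formula $E(t)$, which can only be rewritten inside
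$t$, since $z$ and $x$ are variables,
\item the formulae $D(t)$, by induction on the size of $t$,
\item the formulae with head $U$, then those with head $V$, by induction
on the slot.
\end{itemize}
There are three critical pairs. Rules (\ref{r1}) and (\ref{r2}) both
rewrite $D(0 \cdot 0)$ to $D(0)$. The two reducts of $V(0,h,o)$ reduce
to $E(0) \wedge S(0,h,o)$. The two reducts of $V(0,s(x),i)$ reduce to
$S(0,s(x),i) \wedge U(0,x,i)$. So the system is locally confluent, and
confluent by Newman's lemma. \qed
\end{proof}

\subsection{A proof that reduces to itself}

\begin{proposition}\label{cycle}
In $\calR$, the sequent $\omega : \bot \vdash \bot$ has a proof $\Omega$
such that $\Omega \rhd^{+} \Omega$.
\end{proposition}

\begin{proof}
Let
\begin{eqnarray*}
J &=& \lambda x~\lambda \alpha~\lambda i~(\alpha~i)\\
\unf[\gamma,\beta] &=&
  \fst(\gamma~h~(\lambda j~\langle \beta,\bullet \rangle)~o)\\
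\nxt[\gamma] &=& \lambda x~\lambda \alpha~\lambda i~
  \snd(\gamma~s(x)~(\lambda j~\langle \bullet,(\alpha~j) \rangle)~i)\\
\Delta &=& \lambda z~\lambda \gamma~\lambda \beta~
  (\unf[\gamma,\beta]~0~\nxt[\gamma]~\beta)\\
\Omega &=& (\Delta~0~J~\Delta)
\end{eqnarray*}
By (\ref{r8}), $J$ proves $G(0)$. Assume $\gamma : G(y)$ and
$\beta : D(y)$. By (\ref{r3}), $\lambda j~\langle \beta,\bullet \rangle$
proves $\fa j~U(y,h,j)$. So the argument of $\fst$ proves $V(y,h,o)$
and, by (\ref{r4}), $\unf[\gamma,\beta]$ proves $E(y)$. If
$\alpha : \fa i~U(y \cdot 0,x,i)$ then, by (\ref{r5}),
$\lambda j~\langle \bullet,(\alpha~j) \rangle$ proves
$\fa j~U(y,s(x),j)$. So the argument of $\snd$ proves $V(y,s(x),i)$ and,
by (\ref{r6}), $\nxt[\gamma]$ proves $G(y \cdot 0)$. By (\ref{r2}),
$\beta$ proves $D(y \cdot 0)$. Thus
$(\unf[\gamma,\beta]~0~\nxt[\gamma]~\beta)$ proves $\bot$.

Taking $y = 0 \cdot z$, we see that $\Delta$ proves $E(0)$, hence also
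$D(0)$ by (\ref{r7}). By (\ref{r1}), $(\Delta~0)$ proves
$G(0) \Rightarrow D(0) \Rightarrow \bot$, and $\Omega$ proves $\bot$.

Finally $\unf[J,\Delta] \rhd^{+} \fst \langle \Delta,\bullet \rangle \rhd
\Delta$ and
$$\nxt[J] \rhd^{+} \lambda x~\lambda \alpha~\lambda i~
\snd \langle \bullet,(\alpha~i) \rangle \rhd J$$
Hence $\Omega \rhd^{+} (\unf[J,\Delta]~0~\nxt[J]~\Delta) \rhd^{+}
\Omega$. \qed
\end{proof}

\subsection{Collisions}

We now fix an algebra $\calB$ with fewer than $2^{\aleph_0}$ elements.
For a function $f$ with values in $\calB$, we write $\tfa f$ for the
result of applying $\tfa$ to the range of $f$. Let
$I = \nat \times \calB$.

\begin{definition}\label{streams}
For each $e \in \calB$, choose a fixed point $t_e$ of the monotone
function $a \mapsto e \tand a$. For $X \subseteq \nat$ and $k \in \nat$,
we define two functions $\eta^X_k$ and $\tau^X_k$ from $I$ to $\calB$,
which also depend on $e$, by
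$$\eta^X_k(n,b) = \begin{cases}
b & \mbox{if $k = n$ and $n \in X$}\\
e & \mbox{otherwise}
\end{cases}$$
$$\tau^X_k(n,b) = \begin{cases}
t_e & \mbox{if $k > n$}\\
\eta^X_k(n,b) \tand \tau^X_{k+1}(n,b) & \mbox{if $k \leq n$}
\end{cases}$$
\end{definition}

As $t_e = e \tand t_e$, we have, for all $k$ and all $i \in I$,
\begin{equation}\label{stream}
\tau^X_k(i) = \eta^X_k(i) \tand \tau^X_{k+1}(i)
\end{equation}
The next proposition is the only place where the cardinality of $\calB$
is used.

\begin{proposition}\label{collision}
For each $e$ there are a number $m_e$ and sets $X_m, Y_m \subseteq \nat$,
for $m \in \nat$, such that for all $m$
\begin{itemize}
\item $\tfa \tau^{X_m}_0 = \tfa \tau^{Y_m}_0$,
\item $m \notin X_m$,
\item $m \in Y_m$ if and only if $m \geq m_e$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $L$ be the set of the numbers $m$ for which there are no $X$ and $Y$
with $\tfa \tau^X_0 = \tfa \tau^Y_0$ and $m \in Y \setminus X$. Two
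distinct subsets of $L$ differ at an element of $L$, so the function
$X \mapsto \tfa \tau^X_0$ is injective on $\wp(L)$. As $\calB$ has fewer
than $2^{\aleph_0}$ elements, $L$ is finite. Take $m_e$ greater than all
its elements. For $m \geq m_e$ the required sets exist because
$m \notin L$. For $m < m_e$ take $X_m = Y_m = \varnothing$. \qed
\end{proof}

We fix such data for each $e$, and define the values that the guard will
take. Let $I' = I \cup \{o\}$, where $o$ is a new element, and let $F$
be the set of all functions from $I'$ to $\calB$. Put
\begin{eqnarray*}
\Pi &=& \{\tfa f \timp \tfa f~|~f \in F\}\\
g &=& \tfa~\Pi\\
g_{e,k} &=& \tfa~(\Pi \cup
\{\tfa \tau^{X_m}_k \timp \tfa \tau^{Y_m}_k~|~m \geq k\})
\end{eqnarray*}
where the last line uses the data associated with $e$. The function
$\tau^{X_m}_0$ has the same range as an element of $F$. Hence, by
Proposition \ref{collision}, nothing is added to $\Pi$ when $k = 0$, and
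\begin{equation}\label{guard}
g_{e,0} = g \quad \mbox{for all $e$}
\end{equation}

\subsection{Stages}

To satisfy rule (\ref{r7}), we need a set of truth values $Z$ that
contains $g \timp \tfa Z \timp \tbot$ and is the set of values of
$G(z) \Rightarrow D(z) \Rightarrow \bot$. We obtain it by including as
many stages as possible.

\begin{definition}[Closed set]
For a pair $y = (Z,k)$ in $\wp(\calB) \times \nat$, let
$$y^{+} = (Z,k+1) \qquad e(y) = \tfa Z \qquad
c(y) = g_{e(y),k} \timp (e(y) \timp \tbot)$$
The pair $y$ is {\em early} if $k < m_{e(y)}$. A set $W$ of pairs is
{\em closed} if for every $y = (Z,k)$ in $W$
\begin{itemize}
\item $y^{+} \in W$,
\item if $y$ is early, then $c(y^{+}) \in Z$ and
$Z \subseteq \{c(z)~|~z \in W\}$.
\end{itemize}
\end{definition}

A union of closed sets is closed. From now on, $W$ is the largest closed
set, $Z^{*} = \{c(z)~|~z \in W\}$ and $e^{*} = \tfa Z^{*}$.

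\begin{proposition}\label{absorb}
$g \timp (e^{*} \timp \tbot) \in Z^{*}$.
\end{proposition}

\begin{proof}
The pairs that are not early form a closed set, so $(Z^{*},k) \in W$ for
$k \geq m_{e^{*}}$. If $y = (Z^{*},k)$ is early and $y^{+} \in W$, then
$c(y^{+}) \in Z^{*}$. Thus $W \cup \{y\}$ is closed, and $y \in W$. By
descending induction, $(Z^{*},0) \in W$. So $Z^{*}$ contains
$c(Z^{*},0)$, which is $g \timp (e^{*} \timp \tbot)$ by (\ref{guard}).
\qed
\end{proof}

For $y = (Z,k)$ in $W$, we put
$$e'(y) = \tfa~((Z \cap Z^{*}) \cup \{c(y^{+})\})$$
If $y$ is early, this set is $Z$, and $e'(y) = e(y)$. The truth values
$e(y)$ and $e'(y)$ will be those of $D(y)$ and $E(y)$.

\subsection{The model}

\begin{definition}[The structure]\label{structure}
The domain of indices is $I'$, and $\hat{o} = o$.

The domain of slots is the disjoint union of $\nat$ and $F$. We let
$\hat{h} = 0$, $\hat{s}(l) = l+1$ for $l \in \nat$, and
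$\hat{s}(f) = (i \mapsto \ttop \tand f(i))$ for $f \in F$.

The domain of stages is $W \cup \{\infty\}$, where $\infty$ is a new
element that interprets the constant $0$. We let $\infty \cdot z = z$
and, for $y = (Z,k)$ in $W$,
$$y \cdot z = \begin{cases}
z & \mbox{if $z \in W$ and $c(z) \in Z$}\\
y^{+} & \mbox{otherwise, in particular if $z = \infty$}
\end{cases}$$
We let $\hat{D}(\infty) = e^{*}$ and $\hat{D}(y) = e(y)$ for $y \in W$.
The other predicates are defined, at the index $i$, in three cases.
\begin{enumerate}
\item At any stage and a slot $f \in F$, $\hat{U} = \hat{V} = f(i)$ and
$\hat{S} = \hat{T} = \ttop$.
\item At the stage $\infty$ and a slot $l \in \nat$,
$\hat{U} = \hat{V} = t_{e^{*}}$. The common value of $\hat{S}$ and
$\hat{T}$ is $t_{e^{*}}$ if $l = 0$ and $e^{*}$ if $l > 0$.
\item At a stage $y = (Z,k)$ and a slot $l \in \nat$, we use the data
associated with $e(y)$. Let $m = k+l$, and notice that $(Z,m) \in W$.
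Let $\bar{\imath} = i$ if $i \in I$, and $\bar{\imath} = (m,e'(Z,m))$ if
$i = o$. Then
$$\hat{U} = \tau^{X_m}_k(\bar{\imath}) \qquad\qquad
\hat{S} = \begin{cases}
\tau^{X_m}_{k+1}(\bar{\imath}) & \mbox{if $l = 0$}\\
\eta^{X_m}_k(\bar{\imath}) & \mbox{if $l > 0$}
\end{cases}$$
and $\hat{V}$ and $\hat{T}$ are given by the same expressions with $Y_m$
in place of $X_m$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{values}
At a stage $y = (Z,k)$ of $W$, the formulae $G$ and $E$ denote
$g_{e(y),k}$ and $e'(y)$. At the stage $\infty$, they denote $g$ and
$e^{*}$.
\end{proposition}

\begin{proof}
Consider the values of $(\fa i~U(y,x,i)) \Rightarrow (\fa i~V(y,x,i))$
as $x$ varies. At any stage, the slots of $F$ give the set $\Pi$. At
$\infty$, the slots of $\nat$ give an element of $\Pi$. At $(Z,k)$, the
slot $l$ gives $\tfa \tau^{X_m}_k \timp \tfa \tau^{Y_m}_k$ with
$m = k+l$, because $i \mapsto \bar{\imath}$ maps $I'$ onto $I$. This
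proves the claims on $G$.

Therefore $G(z) \Rightarrow D(z) \Rightarrow \bot$ denotes $c(z)$ at
$z \in W$. At $\infty$ it denotes $g \timp (e^{*} \timp \tbot)$, which
is in $Z^{*}$ by Proposition \ref{absorb}. As $\infty \cdot z$ ranges
over all stages, $E$ denotes $\tfa Z^{*} = e^{*}$ at $\infty$. For
$y = (Z,k)$, the stages $y \cdot z$ are $y^{+}$ and the $z \in W$ with
$c(z) \in Z$. They give the set of values
$(Z \cap Z^{*}) \cup \{c(y^{+})\}$, so $E$ denotes $e'(y)$. \qed
\end{proof}

\begin{proposition}\label{model}
The structure of Definition \ref{structure} is a model of $\calR$.
\end{proposition}

\begin{proof}
Rules (\ref{r1}), (\ref{r8}) and (\ref{r9}) hold by definition. Rule
(\ref{r2}) holds because $\infty \cdot \infty = \infty$ and
$e(y^{+}) = e(y)$. Rule (\ref{r7}) holds by Proposition \ref{values}.

When $x$ is a slot $f \in F$, both sides of (\ref{r5}) and (\ref{r6})
denote $\ttop \tand f(i)$. At the stage $\infty$ and slots of $\nat$,
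each of the rules (\ref{r3}) to (\ref{r6}) reads
$t_{e^{*}} = e^{*} \tand t_{e^{*}}$.

It remains to check (\ref{r3}) to (\ref{r6}) at a stage $y = (Z,k)$ and
slots of $\nat$. The stage $y$ with the slot $l+1$ and the stage $y^{+}$
with the slot $l$ determine the same $e$, the same $m$ and the same
$\bar{\imath}$. So (\ref{r5}) and (\ref{r6}) are instances of
(\ref{stream}).

In (\ref{r3}) and (\ref{r4}) the slot is $0$, so $m = k$. By
(\ref{stream}) and Proposition \ref{values}, it is enough to show that
$$\eta^{X_k}_k(\bar{\imath}) = e(y) \qquad \mbox{and} \qquad
\eta^{Y_k}_k(k,e'(y)) = e'(y)$$
The first equation holds because $k \notin X_k$. If $y$ is not early,
the second holds because $k \in Y_k$. If $y$ is early, then
$k \notin Y_k$ and its left-hand side is $e(y)$, which in this case
equals $e'(y)$. \qed
\end{proof}

\begin{theorem}\label{thmain}
The system $\calR$ is finite, confluent and terminating. It has a model
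in every full, ordered and complete truth values algebra with fewer than
$2^{\aleph_0}$ elements, and it has a proof that reduces to itself.

Consequently, for a cardinal $\kappa$, having a model in every such
algebra with at most $\kappa$ elements implies strong normalization, for
all theories in countable languages, if and only if
$\kappa \geq 2^{\aleph_0}$.
\end{theorem}

\begin{proof}
The first part is Propositions \ref{conv}, \ref{model} and \ref{cycle}.
It refutes the implication for $\kappa < 2^{\aleph_0}$. For
$\kappa \geq 2^{\aleph_0}$, the implication follows from Proposition
\ref{known}. \qed
\end{proof}

\noindent {\em Remark.} The theory $\calR$ is consistent, since it has a
model in $\{0,1\}$. The closed proof $\lambda \omega~\Omega$ of
$\bot \Rightarrow \bot$ also reduces to itself.

\section{Conclusion}

To guarantee strong normalization by the existence of models, algebras
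with $2^n$ elements are sufficient for propositional theories of size
$n$, and necessary when $n \geq 18$. Finite algebras are sufficient for
quantifier free theories. In these two cases, the restricted condition
is moreover equivalent to strong normalization.

With quantifiers, $2^{\aleph_0}$ truth values are sufficient and
necessary, even for finite, confluent and terminating systems, and even
if we only want to exclude proofs that reduce to themselves. This puts a
limit on the restrictions of super-consistency envisaged in
\cite{Dowek}: whichever properties of the candidates are retained, an
algebra of at least their cardinality has to remain in the class.

Our model of $\calR$ uses the order of the algebra once, to solve the
equations $t = e \tand t$. We have not determined whether a theory with
a proof that reduces to itself can have a model in every countable full
truth values algebra, ordered or not. Nor have we determined the least
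number of truth values that refutes $\calR_w$ when the word $w$ is not
separated.

\end{document}
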